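\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\N}{\mathbb{N}}

\title{Complete Conditional Type Structures:\\ A Short Proof of De Vito's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional type structure is \textit{complete} if every conditional belief about the primitive uncertainty and the co-player's type is held by some type. For a Souslin space of primitive uncertainty and countably many conditioning events, De Vito (2023) proved that a complete Souslin structure is finitely terminal, and that a complete, compact and continuous structure is terminal. We give a short proof under the same hypotheses. Any type of any structure is imitated up to a given order by applying a single Borel map to the co-player's types, and this map is constructed by hand. The proof needs no canonical type structure and no Souslin property of spaces of beliefs. It invokes neither a selection theorem nor the measurability of analytic sets.

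\medskip
\noindent\textbf{Keywords:} Conditional Probability Systems, Belief Hierarchies, Complete Type Structures, Terminality.
\end{abstract}

\section{Introduction}

In a sequential game, a player has beliefs conditional on each event she may observe, and these beliefs concern the conditional beliefs of her co-player as well. Battigalli and Siniscalchi (1999) describe such reasoning by hierarchies of conditional probability systems (CPSs), and they encode the hierarchies in \textit{type structures}. A structure is \textit{complete} (Brandenburger 2003) if every CPS on the primitive uncertainty and the co-player's types belongs to some type.

Which hierarchies must a complete structure contain? Suppose that the space of primitive uncertainty is Souslin and that each player has countably many conditioning events. De Vito (2023a, 2023b) shows that, for a complete structure,

(i) Souslin type sets imply \textit{finite terminality}: every type of every structure is matched up to any given finite order;

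(ii) compact type sets and continuous belief maps imply \textit{terminality}: every type of every structure is matched at all orders at once.

\noindent The case of ordinary probabilities is due to Friedenberg (2010). Her proof extends measures from sub-$\sigma$-algebras. As De Vito (2023b) explains, extending the measures of a CPS one at a time can destroy the chain rule. He therefore shows that spaces of CPSs inherit the Souslin property, builds a canonical Souslin space of hierarchies, and restates (finite) terminality as surjectivity of the hierarchy maps. He then proves that CPSs can be lifted through Borel surjections between Souslin spaces, using von Neumann's selection theorem.

Our proof of the same result (Theorem~\ref{main}) compares two structures directly. Take a type with CPS $\mu$ in an arbitrary structure. By induction, each co-player's type there has a counterpart in the complete structure with the same first $n$ orders of belief. Replacing types by their counterparts turns $\mu$ into another CPS. Completeness supplies a type holding this CPS, and that type has the right first $n+1$ orders.

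The only difficulty is to make the replacement measurable. But it may be wrong on a null set of one probability measure, an average of the measures in $\mu$. With this freedom, a Borel replacement is obtained by choosing countably many events of least probability (Lemma~\ref{choice}). We never need to know that an analytic set is measurable, and we never complete a measure. Of the spaces of finite hierarchies, we need only that they are separable and metrizable. The one fact imported from descriptive set theory is that non-empty Borel subsets of Polish spaces are continuous images of $\N^{\N}$.

Several ingredients come from earlier work. The induction on the order of beliefs and the idea of lifting a CPS by a selection are in De Vito's proof, and the passage from (i) to (ii) is Friedenberg's. The statement of Lemma~\ref{choice} is a known almost-everywhere form of the Jankov--von Neumann theorem (cf.\ Aumann 1969, Lubin 1974). Our proof of it merges two classical devices: the measurable covers of Szpilrajn-Marczewski and the choice of a leftmost branch (see Kechris 1995, Sections 29 and 18). For a different problem, Zoble (2026) also uses almost-everywhere selections to lift ordinary beliefs one order at a time.

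Sections 2--5 set up the notions that appear in the theorem. The proof is in Section 6.

\section{Preliminaries}

Topological spaces carry their Borel $\sigma$-algebras, products carry the product topology, and subsets carry the subspace topology. A \textbf{Souslin space} is a metrizable space which is a continuous image of a Polish space. Souslin spaces are separable, and compact metrizable spaces are Souslin. A map into a finite product of separable metrizable spaces is Borel whenever its coordinates are, since the product has a countable base of rectangles.

For metrizable $X$, let $\Delta(X)$ be the set of Borel probability measures on $X$. It has the coarsest topology that makes $\mu\mapsto\int u\,d\mu$ continuous for all bounded continuous $u:X\to\mathbb{R}$. We use three textbook facts.

\begin{itemize}
\item[(F1)] If $X$ is separable and metrizable, so is $\Delta(X)$ (Aliprantis and Border 2006, Theorem 15.12).
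\item[(F2)] If $X$ is metrizable and $u$ is bounded and Borel, then $\mu\mapsto\int u\,d\mu$ is Borel on $\Delta(X)$.\footnote{The functions $u$ with this property form a vector space that contains the bounded continuous functions and is closed under bounded pointwise limits. So the functional monotone class theorem applies.}
\item[(F3)] Every non-empty Borel subset of a Polish space is the image of $\N^{\N}$ under a continuous map (Kechris 1995, Theorem 13.7).
\end{itemize}

\section{Conditional probability systems}

A family of \textbf{conditioning events} of a measurable space is a non-empty family of non-empty events. The next notion goes back to R\'enyi (1955).

\begin{definition}\label{cps}
A \textbf{conditional probability system} for a family $\B$ of conditioning events assigns to each $B\in\B$ a probability measure $\mu(\cdot|B)$, in such a way that $\mu(B|B)=1$ and
\[
\mu(A|C)=\mu(A|B)\,\mu(B|C)
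\]
whenever $A$ is an event, $B,C\in\B$ and $A\subseteq B\subseteq C$.
\end{definition}

Let $S$ be a Souslin space with a countable family $\B$ of conditioning events. For metrizable $X$, we write $\Delta^{\B}(S\times X)$ for the set of CPSs on $S\times X$ with conditioning events $B\times X$, $B\in\B$, and we shorten $\mu(\cdot|B\times X)$ to $\mu(\cdot|B)$. This set is a subspace of $\Delta(S\times X)^{\B}$. By (F1), it is separable and metrizable when $X$ is separable.

Let $f$ be a Borel map from a metrizable space $X$ to a separable metrizable space $Y$. Then $\tilde f(s,x):=(s,f(x))$ is Borel. For $\mu\in\Delta^{\B}(S\times X)$, $B\in\B$ and Borel $E\subseteq S\times Y$, put
\[
\LL[f](\mu)(E|B):=\mu\big(\tilde f^{-1}(E)\,\big|\,B\big).
\]
The following routine lemma is needed to define hierarchies (cf.\ De Vito 2023a, Lemma 2).

\begin{lemma}\label{push}
For $f:X\to Y$ as above, $\LL[f]$ is a Borel map from $\Delta^{\B}(S\times X)$ to $\Delta^{\B}(S\times Y)$. It is continuous if $f$ is continuous.
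\end{lemma}

\begin{proof}
We have $\tilde f^{-1}(B\times Y)=B\times X$, and preimages preserve inclusions. So each equation that Definition~\ref{cps} requires of $\LL[f](\mu)$ is one that $\mu$ satisfies.

The topology of $\Delta^{\B}(S\times Y)$ is generated by the functions $\nu\mapsto\int u\,d\nu(\cdot|B)$, with $u$ bounded and continuous. Since this topology has a countable base, these functions also generate the Borel $\sigma$-algebra. Composing one of them with $\LL[f]$ gives $\mu\mapsto\int u\circ\tilde f\,d\mu(\cdot|B)$. This is Borel by (F2), and it is continuous if $f$ is.
\end{proof}

Two rules are immediate from the definition. For Borel maps into separable metrizable spaces,
\begin{equation}\label{comp}
\LL[g\circ f]=\LL[g]\circ\LL[f].
\end{equation}
Moreover, if $f=f'$ outside a Borel set $N$ with $\mu(S\times N|B)=0$ for all $B\in\B$, then
\begin{equation}\label{null}
\LL[f](\mu)=\LL[f'](\mu).
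\end{equation}

\section{Type structures and hierarchies of conditional beliefs}

The set $I$ consists of two players, and $j$ denotes the co-player of $i$.\footnote{With any finite number of players, read $T_j$, $H_j^n$ and $h_j^n$ below as products over the co-players of $i$. The proofs are unchanged.} As in De Vito (2023a), we fix a Souslin space $S$ of \textbf{primitive uncertainty} and, for each $i\in I$, a countable family $\B_i$ of Borel conditioning events of $S$. All type structures below are based on these data.

\subsection{Type structures}

\begin{definition}
A \textbf{type structure} $\T=(S,(\B_i,T_i,\beta_i)_{i\in I})$ specifies, for each $i\in I$, a non-empty metrizable space $T_i$ of \textbf{types} and a Borel \textbf{belief map} $\beta_i:T_i\to\Delta^{\B_i}(S\times T_j)$. It is \textbf{Souslin} (resp.\ \textbf{compact}) if both type sets are Souslin (resp.\ compact). It is \textbf{continuous} (resp.\ \textbf{complete}) if both belief maps are continuous (resp.\ onto).
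\end{definition}

\subsection{From types to hierarchies}

Let $H_i^0$ consist of the empty sequence alone, so that $S\times H_j^0$ is a copy of $S$, and let $H_i^1:=\Delta^{\B_i}(S\times H_j^0)$. For $n\geq1$, let $\pi_j^n:H_j^n\to H_j^{n-1}$ delete the last entry of a sequence, and put
\[
H_i^{n+1}:=\big\{(\mu^1,\dots,\mu^{n+1})\in H_i^n\times\Delta^{\B_i}(S\times H_j^n):\ \LL[\pi_j^n](\mu^{n+1})=\mu^n\big\}.
\]
The elements of $H_i^n$ are the \textbf{coherent hierarchies} of length $n$. By induction, each $H_i^n$ is separable and metrizable.

Given a type structure $\T$, define the \textbf{hierarchy maps} $h_i^n:T_i\to H_i^n$ as follows. The map $h_i^0$ is constant, and
\begin{equation}\label{hier}
h_i^{n+1}(t_i):=\Big(\LL[h_j^m]\big(\beta_i(t_i)\big)\Big)_{m=0}^{n}.
\end{equation}
Deleting the last entry of $h_j^m(t_j)$ leaves $h_j^{m-1}(t_j)$, so the sequence in \eqref{hier} belongs to $H_i^{n+1}$ by \eqref{comp}. By Lemma~\ref{push} and induction, each $h_i^n$ is Borel, and it is continuous if $\T$ is continuous. The \textbf{hierarchy} $h_i(t_i)$ is the infinite sequence with initial segments $h_i^n(t_i)$. These are the spaces and maps of De Vito (2023a, Section 4.2).

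\section{Terminal type structures}

We mark with an asterisk the objects that belong to a second type structure $\T^*$. The following notions are those of Friedenberg (2010), as adapted to CPSs by De Vito (2023a).

\begin{definition}
A type structure $\T$ is \textbf{finitely terminal} if
\begin{equation}\label{incl}
h_i^{*,n}(T_i^*)\subseteq h_i^n(T_i)
\end{equation}
for all type structures $\T^*$, all $i\in I$ and all $n\geq0$. It is \textbf{terminal} if $h_i^*(T_i^*)\subseteq h_i(T_i)$ for all type structures $\T^*$ and all $i\in I$.
\end{definition}

The structure $\T^*$ is arbitrary. In particular, its type sets need not be separable.

\section{Main result}

\begin{theorem}[De Vito 2023a]\label{main}
Let $S$ be a Souslin space, let each $\B_i$ be countable, and let $\T=(S,(\B_i,T_i,\beta_i)_{i\in I})$ be a complete type structure.
\begin{itemize}
\item[(i)] If $\T$ is Souslin, it is finitely terminal.
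\item[(ii)] If $\T$ is compact and continuous, it is terminal.
\end{itemize}
\end{theorem}

The next lemma provides the map that replaces types by their counterparts.

\begin{lemma}\label{choice}
Let $f$ be a Borel map from a Souslin space $Y$ to a separable metrizable space $Z$. Let $(X,\Sigma_X,P)$ be a probability space, and let $g:X\to Z$ be measurable with $g(X)\subseteq f(Y)$. Then there is a measurable $\varphi:X\to Y$ such that $f\circ\varphi=g$ outside an event of probability zero.
\end{lemma}

\begin{proof}
Fix a metric on $Z$. We may assume that $Y=\N^{\N}$ and that $f$ is continuous. Indeed, let $r:W\to Y$ be a continuous surjection with $W$ Polish, and let $Z'$ be the completion of $Z$. The graph of $f\circ r$ is non-empty, and it is Borel in $W\times Z'$, being the preimage of the diagonal under $(w,z)\mapsto(f(r(w)),z)$. By (F3), it is the image of a continuous map $(p,q):\N^{\N}\to W\times Z'$. Thus $q=f\circ r\circ p$ is continuous and has image $f(Y)$. If $\psi$ solves the problem for $q$, then $r\circ p\circ\psi$ solves it for $f$.

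For a finite sequence $a$ of natural numbers, let $[a]\subseteq\N^{\N}$ be the set of its infinite extensions, and let $ak$ be $a$ followed by $k$. Among the events $E\in\Sigma_X$ with
\begin{equation}\label{sand}
g^{-1}\big(f([a])\big)\ \subseteq\ E\ \subseteq\ g^{-1}\big(\,\overline{f([a])}\,\big),
\end{equation}
where the bar denotes closure, choose one of least probability and call it $E_a$. This is possible because the right-hand side is such an event, and so is the intersection of a minimizing sequence. For the empty sequence we have $E_\emptyset=X$.

Since $[a]=\bigcup_k[ak]$, the event $E_a\cap\bigcup_kE_{ak}$ also satisfies \eqref{sand}. By minimality, $E_a\setminus\bigcup_kE_{ak}$ is null. Let $N$ be the union of these countably many null events.

If $x\in E_a\setminus N$, then $x\in E_{ak}$ for some $k$. So, for $x\notin N$, we can start from the empty sequence and repeatedly append the least such $k$. This defines $\varphi(x)\in\N^{\N}$. Let $\varphi$ be constant on $N$. The sets $D_a:=\varphi^{-1}([a])\setminus N$ are events, because
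\[
D_\emptyset=X\setminus N,\qquad D_{ak}=(D_a\cap E_{ak})\setminus\bigcup_{l<k}E_{al}.
\]
The sets $[a]$ form a countable base, so $\varphi$ is measurable.

Finally, let $x\notin N$ and $\varepsilon>0$. By continuity of $f$, there is an initial segment $a$ of $\varphi(x)$ such that $f([a])$ lies in the closed $\varepsilon$-ball around $f(\varphi(x))$. Since $x\in E_a$, the second inclusion in \eqref{sand} puts $g(x)$ in that ball. Hence $g(x)=f(\varphi(x))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix a type structure $\T^*$.

(i) We prove \eqref{incl} for both players by induction on $n$. For $n=0$, both sides equal $H_i^0$. Suppose that it holds for $n$. Fix $t_i^*\in T_i^*$ and let $\mu:=\beta_i^*(t_i^*)$. Choose positive weights $(w_B)_{B\in\B_i}$ with sum one, and define a probability measure on $T_j^*$ by
\[
P(E):=\sum_{B\in\B_i}w_B\,\mu(S\times E|B).
\]
By the inductive hypothesis, Lemma~\ref{choice} applies to $f=h_j^n$ and $g=h_j^{*,n}$. It gives a Borel map $\varphi:T_j^*\to T_j$ with $h_j^n\circ\varphi=h_j^{*,n}$ outside a $P$-null event $N$. Deleting entries, we get $h_j^m\circ\varphi=h_j^{*,m}$ outside $N$ for all $m\leq n$. As the weights are positive, $\mu(S\times N|B)=0$ for all $B\in\B_i$.

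By Lemma~\ref{push}, $\LL[\varphi](\mu)$ is a CPS on $S\times T_j$. By completeness, it equals $\beta_i(t_i)$ for some $t_i\in T_i$. For every $m\leq n$, rules \eqref{comp} and \eqref{null} give
\[
\LL[h_j^m]\big(\beta_i(t_i)\big)=\LL[h_j^m\circ\varphi](\mu)=\LL[h_j^{*,m}]\big(\beta_i^*(t_i^*)\big).
\]
By \eqref{hier}, this says that $h_i^{n+1}(t_i)=h_i^{*,n+1}(t_i^*)$.

(ii) Fix $t_i^*\in T_i^*$ and consider the decreasing sequence of sets
\[
K_n:=\{t_i\in T_i:h_i^n(t_i)=h_i^{*,n}(t_i^*)\}.
\]
They are closed because each $h_i^n$ is continuous. They are non-empty by (i), since a compact structure is Souslin. By compactness they have a common point $t_i$, and $h_i(t_i)=h_i^*(t_i^*)$.
\end{proof}

We close with two comments, neither of which is needed for the proof.

First, the argument also gives the conclusion in the form used by De Vito, namely $h_i^n(T_i)=H_i^n$ under the hypotheses of (i). Assume this for $n$ and both players, and take $(\mu^1,\dots,\mu^{n+1})\in H_i^{n+1}$. Run the inductive step with $H_j^n$ in place of $T_j^*$, with $g$ the identity, and with $\mu=\mu^{n+1}$. It gives a type $t_i$ such that $h_i^{n+1}(t_i)$ ends with $\mu^{n+1}$, and by coherence the last entry determines the others. Under the hypotheses of (ii), the compactness argument then shows that every infinite sequence whose initial segments lie in the sets $H_i^n$ is the hierarchy of a type.

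Second, part (ii) alone requires neither Lemma~\ref{choice} nor (F3), because one can use a discrete approximation in the spirit of Mertens and Zamir (1985). Let $\T$ be complete with separable type sets. We claim that $h_i^{*,n}(T_i^*)$ lies in the closure of $h_i^n(T_i)$ for both players and all $n$. This is clear for $n=0$; assume it for $n$. Fix a metric on $H_j^n$ and types $y_1,y_2,\ldots\in T_j$ whose images are dense in $h_j^n(T_j)$. For $x\in T_j^*$, let $\varphi_k(x)$ be the first $y_l$ such that $h_j^n(y_l)$ is within $1/k$ of $h_j^{*,n}(x)$. Each $\varphi_k$ is Borel, and $h_j^m\circ\varphi_k\to h_j^{*,m}$ pointwise for $m\leq n$. Given $t_i^*$, completeness provides types $t_i^k$ with $\beta_i(t_i^k)=\LL[\varphi_k](\beta_i^*(t_i^*))$. By \eqref{comp} and dominated convergence, $h_i^{n+1}(t_i^k)\to h_i^{*,n+1}(t_i^*)$, which proves the claim. If $\T$ is compact and continuous, then $h_i^n(T_i)$ is closed. So \eqref{incl} holds, and the proof of (ii) goes through.

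\begin{thebibliography}{99}

\bibitem{AB} C.~D. Aliprantis and K.~C. Border (2006): \textit{Infinite Dimensional Analysis}, third edition. Springer.

\bibitem{Au} R.~J. Aumann (1969): Measurable utility and the measurable choice theorem. In \textit{La D\'ecision, 2}, \'Editions du CNRS, pp.~15--26.

\bibitem{BS} P. Battigalli and M. Siniscalchi (1999): Hierarchies of conditional beliefs and interactive epistemology in dynamic games. \textit{Journal of Economic Theory} 88, pp.~188--230.

\bibitem{Br} A. Brandenburger (2003): On the existence of a ``complete'' possibility structure. In M. Basili, N. Dimitri and I. Gilboa, editors, \textit{Cognitive Processes and Economic Behavior}, Routledge, pp.~30--34.

\bibitem{DVa} N. De Vito (2023a): Complete conditional type structures (extended abstract). TARK 2023. arXiv:2307.05630.

\bibitem{DVb} N. De Vito (2023b): Complete conditional type structures. arXiv:2305.08940.

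\bibitem{Fr} A. Friedenberg (2010): When do type structures contain all hierarchies of beliefs? \textit{Games and Economic Behavior} 68, pp.~108--129.

\bibitem{Ke} A.~S. Kechris (1995): \textit{Classical Descriptive Set Theory}. Springer.

\bibitem{Lu} A. Lubin (1974): Extensions of measures and the von Neumann selection theorem. \textit{Proceedings of the American Mathematical Society} 43, pp.~118--122.

\bibitem{MZ} J.-F. Mertens and S. Zamir (1985): Formulation of Bayesian analysis for games with incomplete information. \textit{International Journal of Game Theory} 14, pp.~1--29.

\bibitem{Re} A. R\'enyi (1955): On a new axiomatic theory of probability. \textit{Acta Mathematica Academiae Scientiarum Hungaricae} 6, pp.~285--335.

\bibitem{Zo} S. Zoble (2026): The epistemic representation principle. arXiv:2612.41186.

\end{thebibliography}

\end{document}
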